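# Generalized Emphatic Temporal Difference Learning: A Short Proof of the Contraction Property

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the contraction theorem of Hallak, Tamar, Munos and Mannor (2016), which controls the bias of the off-policy evaluation algorithm ETD($\lambda,\beta$). We replace its proof by one application of the Cauchy–Schwarz inequality. The argument recovers their modulus for $\lambda=0$, including the policy-discrepancy term, and matches or improves their modulus whenever the decay rate $\beta$ is at least the discount factor $\gamma$. In the remaining range, $0<\lambda<1$ and $\beta<\gamma$, we show that the published modulus is false. The same short argument supplies the correction: the operator contracts for all policies whenever $\beta>\gamma^2$, with modulus $\sqrt{\gamma^2(1-\lambda)/(\beta-\lambda\gamma^2)}$. Both this modulus and this threshold are the best possible.

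## 1 Introduction

Temporal-difference (TD) methods estimate the value function of a policy from sampled transitions. With linear function approximation, their limit solves a projected Bellman equation. When the operator in that equation is a contraction, the solution is unique, and its error, or *bias*, is within a constant factor of the best that the features allow.

Contraction holds when the data come from the policy being evaluated (Tsitsiklis and Van Roy 1997). It can fail *off-policy*, when another policy collects the data. Emphatic TD (ETD; Sutton, Mahmood and White 2016) addresses this by reweighting the states with a trace of importance-sampling ratios that decays at rate $\gamma$. Hallak et al. (2016) introduced ETD($\lambda,\beta$), in which the decay rate $\beta$ can be lowered to reduce variance. Their main result is a contraction theorem for this family.

Their proof has two stages. Jensen's inequality first bounds an auxiliary operator whose discount is $\beta$. A separate lemma then compares it with the true operator, whose discount is $\gamma$. That lemma expands vectors in complex eigenvectors, maximizes a rational function over the unit disk, and distinguishes two cases. It also takes the eigenvectors to be orthonormal, which is possible only if the sampling distribution is stationary for the target policy (Remark 1).

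In this paper we remove the second stage. Splitting the discount as
$$\gamma^k=(\gamma/\sqrt\beta)^k\cdot\beta^{k/2}$$
inside the Cauchy–Schwarz inequality bounds the true operator directly. The whole proof is two displayed inequalities, with no eigenvalues, optimization or case analysis.

Our contributions are this proof (Section 3) and an example showing that its bound is tight (Section 4). The example also refutes the $\beta<\gamma$ branch of the published theorem for every $0<\lambda<1$. That branch therefore cannot be proved as stated, and we prove its optimal replacement. The proof in Section 3 does not depend on the example.

**Related Work:** Combining Jensen's inequality with a balance equation for the weights goes back to the on-policy analysis of Tsitsiklis and Van Roy (1997). The balance equation for emphatic weights is due to Sutton, Mahmood and White (2016). It was used to prove contraction for $\beta=\gamma$ by Hallak, Tamar and Mannor (2015), and White (2017) extended this to transition-dependent discounts. For $\lambda=0$ and general $\beta$, the argument is in Hallak et al. (2016); van der Laan and Kallus (2026, Lemma 1) give the corresponding one-step modulus $\gamma/\sqrt\beta$ for fitted $Q$-evaluation. When $\lambda=0$ or $\beta=\gamma$, our proof is a condensed form of these arguments. What is new is that the general case needs no further step. Splitting a kernel before applying Cauchy–Schwarz is the classical device behind the Schur test (Schur 1911). We know of no other proof for general $\lambda$ and $\beta$, and of no earlier correction.

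## 2 Preliminaries

Fix a Markov decision process (MDP) with finite state space $S$ and discount factor $\gamma\in[0,1)$. The target policy $\pi$ has transition matrix $P$, reward vector $R$ and value function $V^\pi=(I-\gamma P)^{-1}R$. The behavior policy $\mu$ has stationary distribution $d_\mu$. Let $\beta\in(0,1)$ and $\lambda\in[0,1)$. (At $\lambda=1$ the Bellman operator below is constant, so there is nothing to prove.)

Put $w_k=(1-\lambda)\lambda^{k-1}$ for $k\ge1$, with $0^0=1$. For $x\geq 0$ let
$$\zeta(x)=\sum_{k\ge1}w_kx^k .$$
Thus $\zeta(x)=\frac{(1-\lambda)x}{1-\lambda x}$ if $\lambda x<1$, and $\zeta(x)=\infty$ otherwise. For $b\in[0,1)$ define
$$P^{\lambda,b}=I-(I-\lambda bP)^{-1}(I-bP)=(1-\lambda)bP(I-\lambda bP)^{-1}=\sum_{k\ge1}w_kb^kP^k. \tag{1}$$
This matrix is nonnegative, and its rows sum to $\zeta(b)<1$. The Bellman operator and the emphatic weight vector are
$$T^{(\lambda)}V=(I-\gamma\lambda P)^{-1}R+P^{\lambda,\gamma}V,\qquad m^\top=d_\mu^\top(I-P^{\lambda,\beta})^{-1}.$$
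In particular $m\ge d_\mu$, and the definition of $m$ can be read as the balance equation
$$m^\top P^{\lambda,\beta}=m^\top-d_\mu^\top. \tag{2}$$

Write $\langle u,v\rangle_m=\sum_s m(s)u(s)v(s)$. Then $\|v\|_m^2=m^\top v^2$, where $v^2$ is the entrywise square. We assume $m>0$ so that this is a norm, which is automatic if $d_\mu>0$. Let $\Pi_m$ be the orthogonal projection, in this inner product, onto the span of the features. ETD($\lambda,\beta$) aims to solve
$$V=\Pi_mT^{(\lambda)}V. \tag{3}$$

We measure the discrepancy between the policies by
$$\kappa=\min_s\frac{d_\mu(s)}{m(s)}\in[0,1].$$
For $\lambda=0$, these are the vector $f=m$ and the constant $\kappa$ of Hallak et al. (2016). Their Theorem 1, and the two branches of their Theorem 2, assert the following squared moduli for $\Pi_mT^{(\lambda)}$ in $\|\cdot\|_m$:

$$\lambda=0,\ \ \beta>\gamma^2(1-\kappa):\qquad \omega_0^2=\frac{\gamma^2}{\beta}(1-\kappa), \tag{H0}$$

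$$\beta\ge\gamma:\qquad \omega_A^2=\frac{\gamma^2(1-\lambda)}{\beta(1-\lambda\beta)}\left(\frac{1+\lambda\beta}{1+\lambda\gamma}\right)^2, \tag{HA}$$

$$\beta\le\gamma:\qquad \omega_B^2=\frac{\gamma^2(1-\lambda)(1-\lambda\beta)}{\beta(1-\lambda\gamma)^2}=\frac{\zeta(\gamma)^2}{\zeta(\beta)}. \tag{HB}$$

## 3 Contraction Property for ETD($\lambda,\beta$)

The following bound treats all values of $\lambda$ together, and does not depend on which of $\beta$ and $\gamma$ is larger.

**Theorem 1.** *Let $\beta>\lambda\gamma^2$. For all $v_1,v_2\in\mathbb R^{S}$,*
$$\|\Pi_mT^{(\lambda)}v_1-\Pi_mT^{(\lambda)}v_2\|_m\le\omega\,\|v_1-v_2\|_m,$$
*where*
$$\omega^2=(1-\kappa)\,\zeta(\gamma^2/\beta)=(1-\kappa)\,\frac{\gamma^2(1-\lambda)}{\beta-\lambda\gamma^2}.$$
*In particular, if $\beta>\gamma^2$, then $\omega<1$ for all behavior and target policies.*

*Proof.* Let $v=v_1-v_2$. By (1) and the Cauchy–Schwarz inequality, at every state $s$,
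$$
\begin{aligned}
\big[(P^{\lambda,\gamma}v)(s)\big]^2
&=\Big(\sum_{k,s'}w_kP^k(s,s')\,\gamma^kv(s')\Big)^2\\
&\le\Big(\sum_{k,s'}w_kP^k(s,s')\,\frac{\gamma^{2k}}{\beta^k}\Big)\Big(\sum_{k,s'}w_kP^k(s,s')\,\beta^kv(s')^2\Big)\\
&=\zeta(\gamma^2/\beta)\,(P^{\lambda,\beta}v^2)(s).
\end{aligned}\tag{4}
$$
Sum over $s$ with weights $m(s)$, and use (2) and $d_\mu\ge\kappa m$:
$$\|P^{\lambda,\gamma}v\|_m^2\le\zeta(\gamma^2/\beta)\,(m-d_\mu)^\top v^2\le\omega^2\|v\|_m^2 .$$
The claim follows because $T^{(\lambda)}v_1-T^{(\lambda)}v_2=P^{\lambda,\gamma}v$ and an orthogonal projection does not increase the norm. ∎

The published statements now follow by substitution.

- For $\lambda=0$ we have $\omega=\omega_0$, which is (H0).
- For $\beta\ge\gamma$ we have $\beta-\lambda\gamma^2\ge\beta(1-\lambda\beta)>0$. Hence $\omega^2\le\frac{\gamma^2(1-\lambda)}{\beta(1-\lambda\beta)}\le\omega_A^2$, which gives (HA). The improvement is strict when $\lambda>0$ and $\beta>\gamma>0$.
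- For $\lambda=0$ or $\beta=\gamma$ we have $\zeta(\gamma^2/\beta)=\omega_B^2$, which gives (HB). Proposition 1 below shows that (HB) fails for all other parameters.

**Remark 1.** The original proof of (HA) and (HB) uses an $m$-orthonormal eigenbasis of $P$. If one adds this as a hypothesis, (HB) holds and takes one line. The eigenvalues lie in the unit disk, so $\|P\|_m\le1$, and (1) gives $\|P^{\lambda,\gamma}\|_m\le\zeta(\gamma)\le\omega_B$.

The hypothesis is restrictive, however. If $\|P\|_m\le1$, then $\|\mathbf 1+tv\|_m^2-\|\mathbf 1+tPv\|_m^2$ is nonnegative and vanishes at $t=0$. Its derivative there is zero for every $v$, so $m^\top P=m^\top$. By (1) and (2), $d_\mu=(1-\zeta(\beta))m$ is then stationary for the target policy.

The bias bound follows by the standard Pythagorean argument (see Bertsekas 2012).

**Corollary 1.** *If $\omega<1$ in Theorem 1, then (3) has a unique solution $V^*$, and*
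$$\|V^*-V^\pi\|_{d_\mu}\le\|V^*-V^\pi\|_m\le\frac{1}{\sqrt{1-\omega^2}}\,\|\Pi_mV^\pi-V^\pi\|_m .$$
*For $\beta>\gamma^2$, the factor is at most $\sqrt{(\beta-\lambda\gamma^2)/(\beta-\gamma^2)}$.*

*Proof.* A contraction has a unique fixed point. Since $T^{(\lambda)}V^\pi=V^\pi$, Theorem 1 gives $\|V^*-\Pi_mV^\pi\|_m\le\omega\|V^*-V^\pi\|_m$. By orthogonality,
$$\|V^*-V^\pi\|_m^2\le\omega^2\|V^*-V^\pi\|_m^2+\|\Pi_mV^\pi-V^\pi\|_m^2.$$
Rearrange, and use $d_\mu\le m$ and $1-\zeta(\gamma^2/\beta)=(\beta-\gamma^2)/(\beta-\lambda\gamma^2)$. ∎

## 4 Tightness of the Contraction Modulus

We now ask how far a bound depending only on $\lambda$, $\beta$ and $\gamma$ can go. Assume $\gamma>0$. Let $\Omega$ be the supremum of the Lipschitz constant of $\Pi_mT^{(\lambda)}$ in $\|\cdot\|_m$, over all finite MDPs, policies and features. One family of MDPs determines it.

**Example 1.** The states are $0,\dots,n$. The action Forward moves from $s$ to $\min(s+1,n)$, and the action Reset moves to $0$. The target policy always plays Forward. The behavior policy plays Forward with probability $\varepsilon\in(0,1)$, so $d_\mu>0$.

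As $\varepsilon\to0$, the distribution $d_\mu$ concentrates on state $0$. Since $(I-P^{\lambda,\beta})^{-1}=I+(1-\lambda)\sum_{k\ge1}\beta^kP^k$, the weights $m$ converge to
$$\bar m(0)=1,\qquad \bar m(s)=(1-\lambda)\beta^s\quad(0<s<n),\qquad \bar m(n)=\frac{(1-\lambda)\beta^n}{1-\beta}.$$
With one indicator feature per state we have $\Pi_m=I$. Therefore $\Omega\ge\|P^{\lambda,\gamma}v\|_{\bar m}/\|v\|_{\bar m}$ for every $n$ and every $v\neq0$.

**Lemma 1.** *In Example 1, fix $0<z<1/\sqrt\beta$. Let $v(0)=0$ and $v(s)=z^s$ for $s\ge1$. Then*
$$\liminf_{n\to\infty}\frac{\|P^{\lambda,\gamma}v\|_{\bar m}^2}{\|v\|_{\bar m}^2}\ge g(z):=\frac{\zeta(\gamma z)^2}{\zeta(\beta z^2)},\qquad \liminf_{n\to\infty}\frac{\langle v,P^{\lambda,\gamma}v\rangle_{\bar m}}{\|v\|_{\bar m}^2}\ge\zeta(\gamma z).$$

The proof is a summation of geometric series and appears in Appendix A.

**Proposition 1.**

1. *If $\beta>\gamma^2$, then $\Omega=\sqrt{\zeta(\gamma^2/\beta)}<1$. If $\beta\le\gamma^2$, then $\Omega=\zeta(\gamma/\sqrt\beta)\in[1,\infty]$.*
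2. *If $\lambda>0$ and $\beta<\gamma$, then $\Omega>\omega_B$. Hence (HB) is false for all such parameters.*
3. *If $\beta<\gamma^2$, then for every $\lambda\in[0,1)$ there is an instance with a single feature in which (3) has no solution.*

*Proof.* Lemma 1 gives $\Omega^2\ge g(z)$ for $0<z<1/\sqrt\beta$.

(1) If $\beta>\gamma^2$, take $z=\gamma/\beta$. Then $g(z)=\zeta(\gamma^2/\beta)$, which matches the upper bound from Theorem 1. If $\beta\le\gamma^2$, let $z\uparrow1/\sqrt\beta$ to obtain $\Omega\ge\zeta(\gamma/\sqrt\beta)\ge\zeta(1)=1$. The matching upper bound for this range is proved in Appendix B.

(2) Near $z=1$,
$$g(z)=\frac{\gamma^2(1-\lambda)(1-\lambda\beta z^2)}{\beta(1-\lambda\gamma z)^2}.$$
Thus $g(1)=\omega_B^2$ and
$$(\log g)'(1)=\frac{2\lambda(\gamma-\beta)}{(1-\lambda\gamma)(1-\lambda\beta)}>0.$$
So $g(z)>\omega_B^2$ for $z$ slightly larger than $1$.

(3) Let $q(\varphi)=\langle\varphi,P^{\lambda,\gamma}\varphi\rangle_m/\|\varphi\|_m^2$. Choose $z\in(1/\gamma,1/\sqrt\beta)$, so that $\zeta(\gamma z)>1$. By Lemma 1, taking $n$ large and then $\varepsilon$ small gives $q(v)>1$. On the other hand, $q(\mathbf 1)=\zeta(\gamma)<1$. The segment from $\mathbf 1$ to $v$ avoids $0$, so it contains a vector $\varphi$ with $q(\varphi)=1$.

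Take $\varphi$ as the only feature, and set $R=(I-\gamma\lambda P)\varphi$. Then $\Pi_mT^{(\lambda)}(\theta\varphi)=(\theta+1)\varphi$ for every $\theta\in\mathbb R$. Any solution of (3) would be a multiple of $\varphi$, so none exists. ∎

Part 3 shows that no change of norm can rescue the range $\beta<\gamma^2$. It is the emphatic counterpart of the singularity that Kolter (2011) exhibited for off-policy TD. For a *fixed* instance with $d_\mu>0$, taking $\lambda$ close to $1$ still gives a contraction, because $m\to d_\mu$ and $P^{\lambda,\gamma}\to0$. When $\beta<\gamma^2$, however, the required $\lambda$ depends on the instance.

### 4.1 Numerical Illustration

Three states suffice to check the failure of (HB) by hand. In Example 1, take $n=2$, $\gamma=0.5$, $\lambda=0.99$ and $\beta=0.02$. Then $\zeta(\gamma)=1/101$ and $\zeta(\beta)=1/4901$, so (HB) predicts a contraction with $\omega_B^2=4901/10201<1/2$.

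Here $\bar m=(1,\,1/5000,\,1/245000)$. For $v=(0,0,1)^\top$ we have $(P^{\lambda,\gamma}v)(0)=\zeta(\gamma)-w_1\gamma=99/20200$, and so
$$\frac{\|P^{\lambda,\gamma}v\|_{\bar m}^2}{\|v\|_{\bar m}^2}\ge245000\left(\frac{99}{20200}\right)^2>5.$$
For small $\varepsilon$, the operator more than doubles the distance between $v$ and $0$.

## 5 Conclusion

The contraction property of ETD($\lambda,\beta$) follows from the Cauchy–Schwarz inequality and the definition of the emphatic weights. This argument covers every parameter range in which the moduli of Hallak et al. (2016) are valid, and it gives the optimal policy-independent contraction modulus. For the bias-variance trade-off, it shows that a bias guarantee for all policies is available whenever $\beta>\gamma^2$. Increasing $\lambda$ improves the constant in this guarantee but does not move the threshold.

A natural next question is the exact modulus for a prescribed discrepancy $\kappa>0$ when $\lambda>0$.

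## Appendix A: Proof of Lemma 1

Let $x=\beta z^2<1$ and $u=P^{\lambda,\gamma}v$. As $n\to\infty$,
$$\|v\|_{\bar m}^2=(1-\lambda)\Big(\sum_{s=1}^{n-1}x^s+\frac{x^n}{1-\beta}\Big)\longrightarrow N:=\frac{(1-\lambda)x}{1-x}.$$
For each fixed $s\ge0$, keeping the first $n-s$ terms of the series (1) gives
$$u(s)\ge z^s\sum_{k=1}^{n-s}w_k(\gamma z)^k\longrightarrow z^s\zeta(\gamma z).$$
All terms are nonnegative, so Fatou's lemma applies, even if $\zeta(\gamma z)=\infty$. It yields
$$\liminf_{n\to\infty}\|u\|_{\bar m}^2\ge(1+N)\,\zeta(\gamma z)^2,\qquad \liminf_{n\to\infty}\langle v,u\rangle_{\bar m}\ge N\,\zeta(\gamma z).$$
Divide by $N$, and note that $N/(1+N)=\zeta(x)$. ∎

## Appendix B: Technical Part of Proposition 1

Let $\beta\le\gamma^2$ and $t=\gamma/\sqrt\beta\ge1$. We show that $\Omega\le\zeta(t)$. We may assume $\lambda t<1$, since otherwise $\zeta(t)=\infty$.

Put $b=t\beta=\gamma\sqrt\beta<1$ and $c=\lambda(t-1)/(1-\lambda)\in[0,1)$. By (1),
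$$I-cP^{\lambda,\beta}=(I-\lambda bP)(I-\lambda\beta P)^{-1},$$
and hence
$$P^{\lambda,b}=tP^{\lambda,\beta}(I-cP^{\lambda,\beta})^{-1}=t\sum_{j\ge0}c^j\,(P^{\lambda,\beta})^{j+1}.$$
Equation (2) gives $m^\top P^{\lambda,\beta}\le m^\top$ entrywise. Since $P^{\lambda,\beta}$ is nonnegative, the same holds for its powers, so
$$m^\top P^{\lambda,b}\le\frac{t}{1-c}\,m^\top=\zeta(t)\,m^\top .$$
Finally, apply the pointwise inequality (4) with $b$ in place of $\beta$. Since $\gamma^2/b=t$,
$$\|\Pi_mP^{\lambda,\gamma}v\|_m^2\le\|P^{\lambda,\gamma}v\|_m^2\le\zeta(t)\,m^\top P^{\lambda,b}v^2\le\zeta(t)^2\|v\|_m^2 .$$
∎
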